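# Approximating Minimum Cost $k$-Commodity Flow in Nearly $n^2\min\{k^{2/5},(nk)^{1/8}\}$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a directed graph with $n$ nodes, $m$ edges and $k\le n$ source–sink pairs, the best known approximation algorithms for minimum cost multicommodity flow take time about $km$. We show that in dense graphs the commodities can share most of this work.

Suppose that the data are integers and that all demands can be met at cost $B$. Our randomized algorithm finds, with high probability, a flow of cost at most $B$ that meets a $(1-\epsilon)$ fraction of every demand. For every fixed $\xi>0$ it takes expected time
$$O^*\big(n^{2+\xi}\min\{k^{2/5},\ (nk)^{1/8},\ n^{1/4}\}\big),$$
where $O^*$ hides a polynomial in $1/\epsilon$ and in the logarithms of $n$ and of the input numbers. These exponents use the recent bound of $9/4$ on the matrix multiplication exponent. For constant $\epsilon$ and $k=n^{c}$ with $0<c<1$, the time is polynomially below both $n^2k$ and $n^{9/4}$. The flow is returned implicitly, as a procedure that samples a path of any given commodity in expected time $O^*(n^{1+\xi})$.

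## 1 Introduction

In the minimum cost multicommodity flow problem, $k$ commodities must be sent from their sources to their sinks through one capacitated network, within a budget $B$. An $(\epsilon,\delta)$-approximation may drop an $\epsilon$ fraction of each demand and overspend by a factor of $1+\delta$. Kamath, Palmon and Plotkin [12] compute one deterministically in time $\tilde O(\epsilon^{-3}\delta^{-3}kmn^2)$.

That bound has since been improved several times. Mądry [20] obtained $O^*((m+k)n)$ for maximum and concurrent flow. Resource sharing methods reduce the problem to $O^*(k)$ single-commodity min-cost flows (see [7, 15]), each of which now takes nearly linear time [26]. Chen, Graur and Sidford [7] obtained $km^{1+o(1)}/\epsilon$. After grouping commodities by source, the best bound we know of for directed graphs is $O^*(m\min\{k,n\})$.

Let $\omega\in(2,3]$ be any constant such that $N\times N$ matrices can be multiplied with $O(N^\omega)$ operations. Our main result (Theorem 6.3) is a randomized $(\epsilon,0)$-approximation algorithm, for integer data, with expected running time
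$$O^*\Big(n^2\min\big\{k^{2(\omega-2)/(\omega-1)},\ (nk)^{(\omega-2)/2},\ n^{\omega-2}\big\}\Big).\tag{1}$$
By [22], any $\omega>9/4$ may be used, which gives the bound in the abstract. With $\omega=2.372$ from [1], the three exponents are $0.543$, $0.186$ and $0.372$. For $k\le n^{1/8}$, a variant based on the rectangular products of [25] takes time $O^*(n^{2+o(1)})$. For $m=\Theta(n^2)$ and constant $\epsilon$, the exponents of $n$ compare as follows, up to an arbitrarily small constant.

| $k$ | $n^{1/8}$ | $n^{1/3}$ | $n^{1/2}$ | $n^{3/4}$ | $\ge n$ |
|---|---|---|---|---|---|
| previous | 2.125 | 2.334 | 2.5 | 2.75 | 3 |
| this paper | 2 | 2.134 | 2.188 | 2.219 | 2.25 |

The result has limitations. It helps only when $m\min\{k,n\}$ exceeds (1). The polynomial in $1/\epsilon$ has large degree, which depends on $\omega$ and on the sampling exponent $\xi$. The output is implicit, since a table of all edge flows has $km$ entries. Finally, for $n^{1/8}<k<n$ we do not match the time of one rectangular product, which suffices for reachability from $k$ sources [14].

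Approximation algorithms for this problem relax either the capacity constraints [8, 20, 23] or the conservation constraints [2, 12]. We do the first in an outer loop and the second in an inner loop. The inner loop keeps the flow of commodity $i$ on edge $vw$ in the form (factor of $i,v$) × (factor of $v,w$) × (factor of $i,w$), or a short sum of such terms. One update of all commodities is then a matrix product.

The difficulty is that a local method needs as many updates as there are edges on a flow path, which may be $n$. We overcome this in three steps.

1. We number the nodes, and add shortcuts, so that the flow can follow walks whose jumps in the numbering total $O^*(n)$.
2. We give a local method in which different edges are updated at different rates. Edges that jump by about $N$ are updated only $O^*(n/N)$ times, and they lie in $O(n/N)$ blocks of size $N\times N$.
3. Walks made of very short jumps are provided to all commodities together, by the same method applied recursively.

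Several ingredients have precedents. Weighting edges by their jump in an ordering comes from [5, 3]. The closest result to the first step is the flow-cost-preserving DAG projection of Haeupler, Jiang and Saranurak [11]. Our construction instead uses the cut-matching game [13, 19] and a separator exchange like that of [18]. The potential in the second step is modelled on Sherman's area-convex regularizer [24], and updating blocks at different rates is the idea of sliding and multi-timescale methods [16, 27]. The outer loop is flow boosting, as in [10]. What we add is the multi-rate method in product form, the recursion, and the resulting bound.

Section 3 presents the local method. Section 4 implements it with matrix products. Section 5 constructs the numbering, and Section 6 bounds the number of phases of the outer loop.

## 2 Preliminaries and Definitions

The input is a directed graph $G=(V,E)$ without loops or parallel edges, with integer capacities $u_e\in[1,U]$ and integer costs $c_e\in[0,C]$, where $C\ge1$. There are $k$ distinct pairs $(s_i,t_i)$ with $s_i\ne t_i$ and integer demands $d_i\in[1,U]$, and an integer budget $B$.

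A *flow* is a nonnegative combination of walks. It is *feasible* if its load on each edge is at most the capacity. We assume that some feasible flow $f^*$, on simple paths, meets all demands at cost at most $B$. We may assume $1\le B\le mCU$: if $B=0$, delete the edges of positive cost and set $B=1$.

Let $\epsilon$ be below a small constant and put $\Gamma=\log(nCU/\epsilon)$. The notation $O^*$ hides factors $(\Gamma/\epsilon)^{O(1)}$. We write $|r|$ for the sum of the entries of $r$. Let $\mathrm{MM}(N,D)$ bound the time for a matrix product with dimensions $N,N,D$, in any order, on entries of $O^*(1)$ bits. Running times are for a word RAM.

The output is a *sampler*. Given $i$, it returns a random $s_i$–$t_i$ path, and the flow of commodity $i$ is $(1-\epsilon)d_i$ times the distribution of that path. We fix a constant $\xi>0$, which will govern the sampling time.

When the nodes are numbered $1,\dots,n$, the *span* of an edge $vw$ is $|v-w|$. The span of a walk is the sum of the spans of its edges.

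## 3 The basic algorithm

This section treats one commodity, with source $s$ and demands $r_v\ge0$ at the other nodes. It is routed over a set $O$ of uncapacitated arcs, which we call *offers*. Offer $o$ has a cost $\gamma_o\in[0,1]$ and a *period* $h_o$, which is a power of two. The algorithm runs for $T$ steps, where $T$ is a power of two and at least every period.

The offers of period $h$ form *class* $h$, and that class divides time into periods of $h$ steps. An adversary may permanently withdraw an offer at the start of any of its periods. For a vector $f$ on offers, $\mathrm{Ex}(f,v)$ is the inflow at $v$ minus the outflow.

### 3.1 The Algorithm

The parameters are $\eta\le1/48$ and $\zeta\in(0,1]$. Each offer has a number $\theta_o$, initially $\ln\zeta$. Each class keeps its own *debt* $q_v$ at every node, initially zero. The potential of class $h$ is
$$\Phi_h=\sum_v\Big(M_v+\sqrt{M_v^2+q_v^2}\Big),\qquad M_v=\zeta+\sum_{o\ni v}e^{\theta_o},$$
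where the last sum is over the remaining offers of the class that enter or leave $v$. A withdrawal cannot increase $\Phi_h$.

**Algorithm-1 (single step)**

1. Each class $h$ that is starting a period computes, after withdrawals,
$$a_v=1+\frac{M_v}{\sqrt{M_v^2+q_v^2}},\qquad \mu_v=\frac{q_v}{\sqrt{M_v^2+q_v^2}},\qquad f_o=(a_v+a_w)e^{\theta_o}\quad(o=vw).$$
For the whole period it posts at each node the function $S^h_v(p)=\mathrm{Ex}(f,v)+M_v(p-\mu_v)$.
2. Set $p_s=0$. For $v\ne s$, let $p_v$ be the solution of $\sum_hS_v^h(p)=r_v$, clipped to $[0,1]$.
3. Each class $h$ that is ending a period takes the average $\bar p$ of $p$ over that period. It sets
$$g_o=\bar p_w-\bar p_v-\gamma_o,\qquad \tilde f_o=f_o(1+g_o/8),\qquad \Delta_v=S^h_v(\bar p_v)-\mathrm{Ex}(\tilde f,v).$$
It then adds $\eta g_o$ to $\theta_o$ and $\eta\Delta_v$ to $q_v$.

Since $g_o\in[-2,1]$, we have $2e^{\theta_o}\le f_o\le4e^{\theta_o}$ and $1.5e^{\theta_o}\le\tilde f_o\le4.5e^{\theta_o}$, with $\theta_o$ taken at the start of the period.

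The outputs are the average $\hat p$ of $p$ over all steps and the preflow $x_o=(h_o/T)\sum\tilde f_o$, summed over the periods in which $o$ was present. The *deficit* of $x$ is $\mathrm{def}(x)=\sum_{v\ne s}(r_v-\mathrm{Ex}(x,v))^+$.

### 3.2 Bounding the potential

**Lemma 3.1** The update at the end of a period increases $\Phi_h$ by at most
$$\eta\Big(\sum_v\bar p_vS_v^h(\bar p_v)-\sum_o\gamma_o\tilde f_o\Big).$$

The proof is at the end of the section. The lemma holds whatever the prices $p$ were, which is why classes with different periods can be combined. Put $\tau_0=8\zeta(n+|O|)/\eta$, and let $R\ge\ln(T(|r|+\tau_0)/\zeta)$.

**Theorem 3.2** At all times $\Phi_h\le T(|r|+\tau_0)$. At the end,
$$\gamma\cdot x+\mathrm{def}(x)\le\sum_vr_v\hat p_v+\tau_0,\tag{2}$$
and every offer $o=vw$ that was never withdrawn satisfies
$$\hat p_w\le\hat p_v+\gamma_o+Rh_o/(\eta T).\tag{3}$$

*Proof:* For $v\neq s$, let $\mathrm{sh}_v=r_v-\sum_hS_v^h(p_v)$ be the shortage in a step. A positive shortage forces $p_v=1$, and a negative one forces $p_v=0$. So in every step
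$$\sum_h\sum_vp_vS_v^h(p_v)=\sum_{v\ne s}(r_vp_v-\mathrm{sh}_v^+).\tag{4}$$
The function $pS_v^h(p)$ is convex. Hence $h\bar p_vS^h_v(\bar p_v)$ is at most the sum of $p_vS_v^h(p_v)$ over the period. Multiply Lemma 3.1 by $h/\eta$ and sum over all classes and completed periods. Initially $\sum_hh\Phi_h/\eta\le T\tau_0$. At time $T$ we obtain from (4)
$$\sum_h\frac h\eta\Phi_h+T\,\gamma\cdot x+\sum_{\text{steps}}\sum_{v\ne s}\mathrm{sh}_v^+\le T\sum_vr_v\hat p_v+T\tau_0.\tag{5}$$

At an earlier time, class $h$ has at most $h$ steps in an unfinished period. In each of them $\sum_vp_vS_v^h(p_v)\ge-5\sum_vM_v\ge-2.5\Phi_h$. The same summation then gives $\sum_h(1/\eta-2.5)h\Phi_h\le T(|r|+\tau_0)$, which proves the first claim.

Since $S_v^h$ is affine, summing the definition of $\mathrm{sh}_v$ over all steps gives
$$T(r_v-\mathrm{Ex}(x,v))=\sum_{\text{steps}}\mathrm{sh}_v+\sum_h\frac h\eta q_v^{h},$$
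where $q^h$ is the final debt of class $h$. As $\sum_v|q^h_v|\le\Phi_h$, (5) implies (2).

A surviving offer ends with $\theta_o=\ln\zeta+(\eta T/h_o)(\hat p_w-\hat p_v-\gamma_o)$. Together with $e^{\theta_o}\le\Phi_{h_o}$, this gives (3). ∎

We turn $x$ into a flow by walking backwards. For $v\ne s$, let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ be the inflow and outflow of $x$, and put $\mathrm{vol}(v)=\zeta+\max\{\mathrm{in}(v),\mathrm{out}(v)+r_v\}$. At $v$, the *backward walk* moves to the tail of each entering offer $o$ with probability $x_o/\mathrm{vol}(v)$, and otherwise it dies. It stops on reaching $s$.

**Lemma 3.3** Start mass $r_v$ at each node $v$. The total mass that crosses $o$ is at most $x_o$, and the mass that dies is at most $\mathrm{def}(x)+n\zeta$.

*Proof:* By induction on $j$, the mass visiting $v\ne s$ within the first $j$ moves is at most $r_v+\mathrm{out}(v)\le\mathrm{vol}(v)$. This gives the first bound. It also shows that the mass dying at $v$ is at most $\mathrm{vol}(v)-\mathrm{in}(v)=\zeta+(r_v-\mathrm{Ex}(x,v))^+$. ∎

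*Proof of Lemma 3.1:* Put $\mathcal E=\sum_of_og_o^2$. Let $\delta_v=\sum_{o\ni v}e^{\theta_o}(e^{\eta g_o}-1)$ be the change in $M_v$. By concavity of the square root, the increase in $\Phi_h$ is at most
$$\sum_v\Big(a_v\delta_v+\eta\mu_v\Delta_v+\frac{\delta_v^2+\eta^2\Delta_v^2}{2M_v}\Big).$$
The first terms sum to $\sum_of_o(e^{\eta g_o}-1)\le\eta f\cdot g+\eta^2\mathcal E$.

Let $E_v=\mathrm{Ex}((f_og_o)_o,v)$. By Cauchy–Schwarz,
$$\delta_v^2\le4\eta^2M_v\sum_{o\ni v}e^{\theta_o}g_o^2,\qquad E_v^2\le4M_v\sum_{o\ni v}f_og_o^2.$$
Therefore $\sum_v\delta_v^2/M_v\le4\eta^2\mathcal E$ and $\sum_vE_v^2/M_v\le8\mathcal E$. By definition $\Delta_v=M_v(\bar p_v-\mu_v)-E_v/8$, so
$$(\bar p_v-\mu_v)\Delta_v=\frac{\Delta_v(\Delta_v+E_v/8)}{M_v}\ge\frac{\Delta_v^2-E_v^2/64}{2M_v}.$$
Substituting these bounds, the increase divided by $\eta$ is at most
$$f\cdot g+(3\eta+1/16)\mathcal E+\bar p\cdot\Delta\le\tilde f\cdot g+\bar p\cdot\Delta.$$
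Finally, $\tilde f\cdot g=\sum_v\bar p_v\mathrm{Ex}(\tilde f,v)-\gamma\cdot\tilde f$, and the lemma follows from the definition of $\Delta$. ∎

## 4 Improving the Running Time

In this section we work in a graph $G^+$ on nodes $1,\dots,n$, with capacities $u_e$, lengths $\ell_e\ge0$, and $O(\log n)$ parallel edges between any two nodes. We *buy* the use of edges. When an amount $z_e$ of $e$ has been bought, its *price* is $\ell_e+\chi_e$, where
$$\chi_e=\chi_0\exp(\epsilon z_e/u_e)$$
is the *surcharge*. Prices only rise. The price of a walk is the sum of the prices of its edges. The *spending* is the sum over edges of the integral of the price from $0$ to $z_e$.

### 4.1 Suppliers

A *supplier* with *loss* $\rho$ for a family $\mathcal F$ of walks is a procedure of the following kind. It is called with a limit $\lambda$, a tolerance $\tau\le1$, and requests $r_g$ for ordered pairs $g$ of nodes. It buys edges and delivers amounts $0\le y_g\le r_g$, by a flow whose load is at most what was bought during the call. That flow may use walks outside $\mathcal F$. We require:

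- **(S1)** For each $g$, either $y_g\ge r_g-\tau$, or on return every walk of $\mathcal F$ for $g$ has price at least $\lambda$.
- **(S2)** The call spends at most $\rho\lambda(|y|+\tau)$, and it buys no edge at a price above $\rho\lambda$.

The *edge supplier*, for the family of single edges, buys edges for $g$ until the request is filled or their prices reach $\lambda$. It has loss $1$ and takes $O^*(1)$ time per request.

We build suppliers from other suppliers. A *link* is a pair of distinct nodes, together with a period and one of two given suppliers. Suppose that all periods are at most $H$, and that every walk of $\mathcal F$ can be cut into pieces such that:

- each piece belongs to the family of the supplier of a link joining its ends, and
- the periods of these links total at most $H$.

Pieces that are closed walks may be ignored.

Let $\beta$ be a sufficiently small constant times $\epsilon/\Gamma$. Suppliers will be nested to depth $O(\Gamma)$, with $H\le(n/\beta)^{O(1)}$. The capacities, $\chi_0$, and the outermost $\lambda$ and $\tau$ will lie between $2^{-O(\Gamma)}$ and $2^{O(\Gamma)}$, and the outermost $|r|$ will be at most $2^{O(\Gamma)}$. In the construction below, each level of nesting widens these ranges by a factor $2^{O(\Gamma)}$, using the bound on $\Phi_h$. So a single value $R=\Theta(\Gamma^2)$ is valid in every use of Theorem 3.2, and $\zeta\ge e^{-R}$ throughout.

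**Lemma 4.1** If the suppliers of the links have loss at most $\rho$, then $\mathcal F$ has a supplier with loss $(1+11\beta)\rho$. It comes in two versions. Version A uses one copy of Algorithm-1 for each source. Version B uses one copy for each requested pair. A call performs $O(R/\beta)$ runs of $T=O(HR/\beta^2)$ steps. It makes at most $A_0H$ calls to the given suppliers, where $A_0=(\Gamma/\epsilon)^{O(1)}$, and these calls contain $O^*(1)$ requests for each link.

*Proof:* We first describe one run, in which all copies proceed together. Put $\Lambda=(1+6\beta)\lambda$ and $\eta=\beta/14$. Let $T$ be the least power of two that is at least $HR/(\eta\beta)$. For each link of period $h$, and each number $\lambda_o=(1+\beta)^j\beta\lambda/H$ in $[\beta\lambda h/H,\Lambda]$, create an offer $o$ of cost $\gamma_o=\lambda_o/\Lambda$. A copy may omit links that no walk of $\mathcal F$ from its source needs.

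Below, $\tau_1$ bounds the additive terms of a run, all of which are at most $\zeta(n/\beta)^{O(1)}$. We choose $\zeta=\tau/(n/\beta)^{O(1)}$ so that $\tau_1\le\beta^3\tau/(n^2R)$.

*Buying.* At the start of each period of $o$, let $F_o=\sum_ie^{\theta_{io}}$, summed over the copies $i$. Let $Y_o$ be the amount obtained so far for $o$. The *stock* is $Y_o$ minus the amount already included in the preflows $x_i$.

If the stock is below $5hF_o/T$, request $5hF_o/T+\beta Y_o+\zeta$ from the supplier of the link, with limit $\lambda_o$ and tolerance $\zeta$. If the delivery is short by more than $\zeta$, withdraw $o$ from all copies. Simultaneous requests with the same class, supplier and limit form one call, which gives the bound on calls. Each successful request multiplies $Y_o$ by at least $1+\beta$, so there are $O(R/\beta)$ requests for $o$.

The stock never becomes negative, and it never exceeds $10(h/T)\max F_o+\beta Y_o+\zeta$. In one period $F_o$ grows by a factor of at most $e^\eta$. Hence $\max F_o\le n^2\zeta+2\eta\sum F_o$, where the sum is over the periods in which $o$ was used. Also $\sum_ix_{io}\ge1.5(h/T)\sum F_o$. Therefore
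$$(1-\beta)Y_o\le(1+\beta)\sum_ix_{io}+11n^2\zeta.$$
By (S2), the run spends at most
$$\rho\Lambda\frac{1+\beta}{1-\beta}\Big(\sum_i\gamma\cdot x_i+\tau_1\Big).\tag{6}$$

*Cheap pairs.* Call a pair $(s,v)$ *cheap* if some walk of $\mathcal F$ for it has price below $\lambda$ at the end of the run. Take a piece of that walk with price $\pi$ and period $h$. Its link has an offer with $\lambda_o$ between $\pi+\beta\lambda h/H$ and $1+\beta$ times that number. By (S1), this offer was never withdrawn. These offers have total cost at most $(1+\beta)^2/(1+6\beta)\le1-3\beta$. Summing (3) along them gives
$$\hat p_v\le1-2\beta\quad\text{for every cheap pair }(s,v).\tag{7}$$

*Delivering.* Call a backward walk *successful* if it reaches the source over offers whose periods total at most $H'=2H/\beta^2$. We have $\gamma_o\ge\beta h_o/(2H)$. By Lemma 3.3 and Markov's inequality, the mass whose periods total more than $H'$ is at most $\beta\,\gamma\cdot x$. So in each copy the successful mass is at least
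$$|r|-\mathrm{def}(x)-n\zeta-\beta\,\gamma\cdot x,\tag{8}$$
where $r$ now denotes the demands given to that copy.

In version A we deliver to each $v$ exactly the successful mass that starts there. In version B there is one sink, and we deliver the positive part of (8). In both versions the flow follows the backward walk conditioned on success, so its load is at most $x$. Each use of an offer is then replaced by a proportional share of the flow obtained for that offer. By (2), for each copy and also for their sum,
$$|y|\ge\sum_vr_v(1-\hat p_v)+(1-\beta)\,\gamma\cdot x-\tau_1.\tag{9}$$
By (6) and (9), the run spends at most $\rho\Lambda\frac{1+\beta}{(1-\beta)^2}(|y|+2\tau_1)$.

*Repeating, version A.* After each run, subtract the deliveries from the requests and drop the pairs with $\hat p_v>1-2\beta$. By (7), dropped pairs satisfy (S1). Let $Q$ and $Q'$ be the total remaining request before and after. Then $Q'\le Q-|y|$, and (9) gives $|y|\ge2\beta Q'-\tau_1$. So $Q'\le(1-\beta)Q$ as long as $Q>\tau$. We stop when $Q\le\tau$, after $O(R/\beta)$ runs.

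*Repeating, version B.* Put $\tau'=\tau/n^2$. A pair is finished when its remaining request is at most $\tau'$. Otherwise its demand $r$ in the next run is the smaller of the remaining request and $\tau'$ plus the amount delivered so far.

If the run yields $y\ge\beta r$, we keep this delivery. If not, (7) and (9) show that the pair is not cheap, and we drop both the pair and this last delivery. Each kept delivery shrinks the first of the two quantities by a factor $1-\beta$ or enlarges the second by $1+\beta$. So there are $O(R/\beta)$ runs. The dropped deliveries total at most $\beta$ times the sum of $\tau$ and the kept ones.

In both versions the loss is at most $\rho(1+6\beta)(1+\beta)^2/(1-\beta)^2\le(1+11\beta)\rho$. The bound on purchase prices holds because all limits passed down are at most $\Lambda$. ∎

### 4.2 Updating all commodities at once

We never store the numbers $\theta_{io}$. Let $P_{iv}$ be the sum of $p_v$ over the first $t$ steps of copy $i$. When $t$ is a multiple of $h_o$,
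$$\theta_{io}=\ln\zeta+(\eta/h_o)(P_{iw}-P_{iv}-t\gamma_o)\qquad(o=vw).$$
Fix a class, a supplier and one of the $O^*(1)$ costs. Each of $e^{\theta_{io}}$, $f_{io}$ and $\tilde f_{io}$ is then a sum of $O(1)$ terms of the form in the next lemma. A run needs only the sums of such terms over one of the three indices. They are not ordinary matrix products, because the exponents have a large range. We handle this by bucketing, in the manner of Matoušek [21].

**Lemma 4.2** Let $A$ be an $N\times N$ zero–one matrix, and for $i\le k$ let
$$Z_{ivw}=A_{vw}\,\alpha_{iv}\,\alpha'_{iw}\exp(\psi'_{iw}-\psi_{iv}).$$
Suppose that $|\alpha_{iv}|,|\alpha'_{iw}|\le e^{O(R)}$, and that $\psi'_{iw}-\psi_{iv}\le R$ whenever $A_{vw}=1$. For any integer $D\ge1$, all sums of $Z$ over one index can be computed to $O^*(1)$ binary places in time $O^*(\mathrm{MM}(N,kD)+kN^2/D)$. The second term can be omitted if, for each $i$, the numbers $\psi_{iv}$ lie in an interval of length $O^*(D)$.

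*Proof:* Take $R'=O^*(1)$ sufficiently large. For each $i$, put row $v$ in bucket $\lfloor\psi_{iv}/R'\rfloor$ and column $w$ in bucket $\lfloor\psi'_{iw}/R'\rfloor$. Consider the rectangle formed by row bucket $j$ and column bucket $j'$. If $j'\ge j+2$, then $A$ vanishes on it. If $j'\le j-2$, its terms are negligible. So each row and each column lies in at most three relevant rectangles.

Rectangles with both sides at most $N/D$ are summed directly, in $O^*(N^2/D)$ time for each $i$. At most $6D$ other rectangles are relevant for each $i$. Give each of them a column in two matrices $X$ and $X'$. On the rows and columns of the rectangle, the entries are $\alpha_{iv}e^{jR'-\psi_{iv}}$ and $\alpha'_{iw}e^{\psi'_{iw}-jR'}$, respectively; elsewhere they are zero. These entries need $O^*(1)$ bits. The required sums are read from $AX'$, $A^{\mathsf T}X$ and $X{X'}^{\mathsf T}$.

Under the last hypothesis there are only $O^*(D)$ relevant rectangles for each $i$, and we give all of them columns. ∎

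By Theorem 3.2, $\theta_{io}\le R$ on all remaining offers, so the lemma applies. In class $h$, the numbers $\psi_{iv}=\eta P_{iv}/h$ lie in $[0,T/h]$.

### 4.3 Choosing the suppliers

We cut walks as follows. Given $b$, repeatedly remove the longest initial segment of span at most $b$, or the first edge if its own span exceeds $b$. Any two consecutive pieces have total span above $b$. So a walk of span $W$ has at most $2W/b+1$ pieces.

Choose an integer $\sigma=O^*(1)$ with $\sigma^{\min\{\omega-2,\,\xi\}}\ge6A_0+12/\beta^2$. We may assume $\sigma\le n$. Otherwise $n=O^*(1)$, and linear programming solves the original problem in $O^*(1)$ time.

**Lemma 4.3** Let $b=\sigma^j\le2^{O(\Gamma)}$. The walks of span at most $b$ have a supplier with loss $(1+11\beta)^j$ that takes $O^*(nb^{\omega-1})$ time per call. A delivered walk can be sampled in time $O^*(b^{1+\xi})$.

*Proof:* For $j=0$ use the edge supplier. For $j>0$ apply version A with $H=3\sigma$ and all periods equal to $1$. Pairs at distance at most $b/\sigma$ get links to the supplier of level $j-1$. The other pairs at distance at most $b$ get links to the edge supplier.

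Split the sources into intervals of $b$ consecutive nodes. The copies of one interval need only a common window of $3b$ nodes. Since $T=O^*(1)$, Lemma 4.2 with $D=1$ and without its second term performs a step for that interval in time $O^*(b^\omega)$.

Let $\varphi_t(w)$ be the probability that the backward walk from $w$ reaches the source within $t$ moves. It equals $1$ at the source, and elsewhere
$$\varphi_t(w)=\sum_{o=vw}x_o\,\varphi_{t-1}(v)/\mathrm{vol}(w).$$
As $x$ is a sum over $T$ steps, the values for all $t\le H'$ cost $O^*(1)$ further uses of Lemma 4.2. So the time per call satisfies
$$\mathcal T_j\le3A_0\sigma\,\mathcal T_{j-1}+O^*(n\sigma^{j(\omega-1)}).$$
Since $3A_0\sigma\le\sigma^{\omega-1}/2$, this gives the stated time.

To sample, choose a run in proportion to its delivery. Then walk backwards, choosing $o=vw$ in proportion to $x_o\varphi_{t-1}(v)$ when $t$ moves remain. A move takes $O^*(b)$ time, using the stored node values and withdrawal times. Finally expand each of the at most $H'\le\sigma^{1+\xi}/2$ offers recursively, choosing one of its purchases in proportion to the amount obtained. This recurrence gives $O^*(b^{1+\xi})$. ∎

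For small $b$ it is cheaper to maintain distances directly, as in [20].

**Lemma 4.4** For $b\le n$, the walks of span at most $b$ have a supplier with loss $(1+\beta)^{O(\log n)}$ whose total time over all calls is $O^*(nb^2)$, plus $O^*(b)$ per request. Its delivered paths are stored explicitly.

*Proof:* Round each price to the next strictly larger power of $1+\beta$, and treat values far above the outermost limit as infinite. For $|v-w|\le b$, let $\mathrm{dist}_0(v,w)$ be the least rounded price of an edge $vw$, with $\mathrm{dist}_j(v,v)=0$. For $1\le j\le J=\lceil\log_2b\rceil$, let $\mathrm{dist}_j(v,w)$ be $\min_{v'}(\mathrm{dist}_{j-1}(v,v')+\mathrm{dist}_{j-1}(v',w))$, rounded up to a power of $1+\beta$.

Each of the $O^*(nb)$ entries changes $O^*(1)$ times. Keeping each minimum in a heap, a change costs $O^*(b)$. The value $\mathrm{dist}_J(g)$ is at most $(1+\beta)^{J+1}$ times the price of any walk for $g$ of span at most $b$. Unwinding it gives a path with at most $2b$ edges and rounded price at most $\mathrm{dist}_J(g)$.

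While the request is unfilled and $\mathrm{dist}_J(g)<(1+\beta)^{J+1}\lambda$, buy along this path until the request is filled or a rounded price changes. The second event occurs $O^*(nb)$ times in all. ∎

**Theorem 4.5** Let $n\le W\le n\Gamma^{O(1)}/\epsilon$. The walks of span at most $W$ have a supplier with loss $1+\epsilon$ for which one call, with $k$ requested pairs, takes the time (1). If $k\le n^{1/8}$, the time can be made $O^*(n^{2+o(1)})$. A delivered walk can be sampled in expected time $O^*(n^{1+\xi})$.

*Proof:* If $k\ge n$, use Lemma 4.3 with the least $\sigma^j\ge W$. This takes $O^*(n^\omega)$ time.

Otherwise choose $b\le n$ and $D$ as below, and apply version B. Pairs at distance at most $b$ get links of period $1$ to a supplier for span $b$. A pair $v,w$ at greater distance gets a link to the edge supplier, whose period is the least power of two that is at least $|v-w|/b$. Cutting walks as above, we can take $H=5W/b$. Thus $T=O^*(n/b)$.

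Put $N=\min\{hb,n\}$. The links of class $h$ lie in $O(n/N)$ blocks of size $N\times N$, and the class has $T/h=O^*(n/N)$ periods. Also $\mathrm{MM}(N,kD)=O((N/b)^2\,\mathrm{MM}(b,kD))$. Step 2 of Algorithm-1 costs $O^*(kn)$ per step for all copies together. By Lemma 4.2, the time spent outside the supplier for span $b$ is
$$O^*\Big(n^2\Big(\frac{\mathrm{MM}(b,kD)}{b^2}+\frac kD+\frac kb\Big)\Big),\tag{10}$$
and the term $k/D$ is absent if $D\ge n/b$.

The supplier for span $b$ receives $O^*(n/b)$ calls, containing $O^*(nb)$ requests in all. It therefore costs $O^*(n^2b^{\omega-2})$ with Lemma 4.3, or $O^*(nb^2)$ with Lemma 4.4. When using Lemma 4.3, we round $b$ down to a power of $\sigma$, which loses a factor $O^*(1)$. There are three choices.

- Take $b=\sqrt{nk}$ and $D=\lceil n/b\rceil$. Then $kD=O^*(b)$, and the total is $O^*(n^2b^{\omega-2})$.
- If $k^{2/(\omega-1)}\le\sqrt{nk}$, take $b=k^{2/(\omega-1)}$ and $D=\lceil b/k\rceil$. Then $kD=O^*(b)$ and $k/D=O^*(b^{\omega-2})$, so the total is again $O^*(n^2b^{\omega-2})$.
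- If $k\le n^{1/8}$, take $b=\lceil\sqrt n\rceil$ and $D=k$, and use Lemma 4.4. Then $kD\le\sqrt b$, and $\mathrm{MM}(b,\sqrt b)=O^*(b^{2+o(1)})$ by [25].

In every case the choice of $\beta$ makes the loss at most $1+\epsilon$.

To sample in version B, choose a kept delivery in proportion to its amount, and repeat the backward walk until it succeeds. Each attempt succeeds with probability at least $\beta$. For a move, first choose a class, cost and period from the stored inflow totals, and then scan the $O(hb)$ possible tails. An attempt therefore takes $O^*(H'b)=O^*(n)$ time. Expanding its $O^*(n/b)$ offers takes $O^*(n^{1+\xi})$. ∎

**Precision.** Fixed-point numbers of $O^*(1)$ bits suffice, because the computed run never has to stay close to an exact run. Let the stored prices and coefficients define $\theta$, $\tilde f$ and $x$, and let the posted functions define $q$. All flows and debts are at most $e^{O(R)}$, and the divisors $M_v$ and $\mathrm{vol}(v)$ are at least $e^{-R}$. An error $e^{-R'}$ in the computed sums thus perturbs Lemma 3.1, (4) and (8) by at most $e^{O(R)-R'}$. These errors only add up. For $R'$ a large multiple of $R$, they are absorbed by $\tau_1$.

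In version A we also discard deliveries whose success probability is below $\zeta e^{-R}$, which again affects only $\tau_1$. The sampler, restarted if rounding leads it to a dead end, is then within total variation distance $e^{-R}$ of the distribution described. The resulting changes in load and cost are absorbed by the final scaling in Section 6.

## 5 Bounding the span

We now show that walks of small span suffice. A *shortcut* is a new edge $vw$ that stands for a distribution on $v$–$w$ paths of $G$, none longer than the shortcut.

**Theorem 5.1** Given lengths $\ell\ge0$ and $\lambda>0$, in expected time $O^*(n^2)$ we can number the nodes and add shortcuts to obtain a graph $G^+$, with $O(\log n)$ parallel edges between any two nodes, such that the following hold.

(a) Expanding the shortcuts turns any load within the capacities of $G^+$ into a load of at most $\Gamma^{O(1)}u$ on $G$. That load can be computed in $O^*(n^2)$ time, and a path for a shortcut can be sampled in $O^*(n)$ time.

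(b) Fix in advance a feasible flow of value $Q$ on simple paths of length at most $\lambda$. With probability at least $1/4$, there is a feasible flow in $G^+$ of value at least $Q/4$ that routes no more of any commodity, on walks of length at most $(1+\epsilon)\lambda$ and span at most $W=n\Gamma^{O(1)}/\epsilon$.

We use the cut-matching game on an even number $N\le2^{O(\Gamma)}$ of tokens. In each round we split the tokens into two halves, and an adversary returns a permutation $\pi$ that maps each half onto the other. After $K$ rounds, the *lazy walk* goes through the rounds in reverse order. In each round it stays at its token $a$ or moves to $\pi(a)$, with equal probability.

**Lemma 5.2 ([13, 19])** For some $K=O(\Gamma^2)$, the halves can be chosen in $O^*(N)$ time so that, with high probability, every transition probability of the lazy walk is at most $1.1/N$.

*Proof:* Let $X_a$ be row $a$ of the current transition matrix minus the uniform vector, and let $\Psi=\sum_a\|X_a\|^2$. A round replaces $X_a$ by $(X_a+X_{\pi(a)})/2$, which lowers $\Psi$ by $\frac14\sum_a\|X_a-X_{\pi(a)}\|^2$.

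Compute the inner products $y_a$ of the $X_a$ with a Gaussian vector, by applying the averaging steps to that vector. Split the tokens at the median. Since $\sum_a y_a=0$, we have $\sum_a(y_a-y_{\pi(a)})^2\ge2\sum_ay_a^2$. With constant probability, $\sum_ay_a^2\ge\Psi/2$ and $(y_a-y_{a'})^2\le O(\Gamma)\|X_a-X_{a'}\|^2$ for all pairs. In that case $\Psi$ shrinks by a factor $1-\Omega(1/\Gamma)$. ∎

Put $\alpha=1/(100K)$. A *router* for an edge set $E'$ is a set of shortcuts that can carry every demand between tails of edges of $E'$ in which each $e\in E'$ sends at most $u_e$ and receives at most $u_e$. Each route must use at most $2K$ shortcuts.

**Lemma 5.3** Let $X$ be a set of $x\ge2$ nodes, and let $\hat\ell$ be positive integer lengths. In expected time $O^*(x^2)$ we can find edge sets $Z,E_1,\dots,E_J$ in $G[X]$, where $J=O(\Gamma/\alpha)$ is fixed in advance, with these properties.

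1. After they are deleted, each strong component of $G[X]$ has at most $x/2$ nodes.
2. $\Pr[e\in Z]\le2J\hat\ell_e/(\alpha x)$ for every edge $e$.
3. Each $E_j$ comes with shortcuts that form a router with high probability. They expand into paths of $\hat\ell$-length at most $x$, with load at most $\Gamma^{O(1)}u$.

*Proof:* We keep an additional set $F$ of deleted edges, initially all edges of $G[X]$. Property 1 is maintained with $F$ counted among the deleted sets. Each iteration multiplies $u(F)$ by at most $1-\alpha/16$. Capacities are integers, so $F$ is empty after $J$ iterations.

Put $\nu=\alpha u(F)/(16x^2)$ and $\kappa=32/\alpha$. For each $e\in F$, place $2\lceil u_e/(2\nu)\rceil$ tokens at its tail. Their number $N$ satisfies $u(F)/\nu\le N\le2u(F)/\nu$, so $N=O^*(x^2)$.

We play the cut-matching game. For halves $\mathcal A,\mathcal B$, compute an integral min-cost flow that takes one unit from each token of $\mathcal A$ to the tokens of $\mathcal B$, one unit to each. Do the same from $\mathcal B$ to $\mathcal A$. In these problems, edge $e$ of $G[X]$ has cost $\hat\ell_e$ and capacity $\bar u_e=\min\{N,\lfloor\kappa u_e/\nu\rfloor\}$. There is also a hub, with arcs of capacity $N$ from every node at cost $x$ and to every node at cost $0$.

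An optimal flow and integral optimal potentials $\phi$ are found in expected time $O^*(x^2)$ by [26, Theorem 2.1], or by [6] followed by [4]. The hub arcs are unsaturated, so after a shift $0\le\phi\le x$ on $X$.

*Case 1: some flow, say from $\mathcal A$ to $\mathcal B$, costs more than $\alpha xN/2$.* For $t=1,\dots,x$, let $S_t=\{v:\phi_v<t\}$. Call an edge $e=vw$ leaving $S_t$ *free* if $t\le\phi_v+\hat\ell_e$, and *paid* otherwise. Define
$$\mathrm{val}(t)=|\mathcal B\setminus S_t|-|\mathcal A\setminus S_t|-\bar u(\text{paid edges}).$$
By duality, the cost of the flow equals
$$\sum_{a\in\mathcal B}\phi_a-\sum_{a\in\mathcal A}\phi_a-\sum_{e=vw}\bar u_e(\phi_w-\phi_v-\hat\ell_e)^+=\sum_t\mathrm{val}(t).$$
Since $\mathrm{val}(t)\le N/2$, at least $\alpha x/2$ thresholds have $\mathrm{val}(t)\ge\alpha N/4$. Choose one of them uniformly. An edge is free for at most $\hat\ell_e$ thresholds, which gives property 2.

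Each side of the cut holds at least $\alpha N/4$ tokens. So the edges of $F$ with tails on either given side have capacity at least $\nu(\alpha N/4-2x^2)\ge\alpha u(F)/8$. The paid edges have total $\bar u$ at most $N/2$, so their true capacity is at most $(N/2+x^2)\nu/\kappa\le\alpha u(F)/16$.

Remove from $F$ the edges whose tails lie on the side with fewer nodes. Then add the paid edges to $F$ and the free edges to $Z$. All edges leaving $S_t$ are now deleted, so no strong component crosses the cut. No edge inside the larger side was restored. Thus property 1 is maintained, and $u(F)$ has fallen by at least $\alpha u(F)/16$.

*Case 2: all $2K$ flows cost at most $\alpha xN/2$.* The flows are acyclic, and we decompose them into unit paths. These define the permutations. A move is *fake* if its path visits the hub, and each round has at most $\alpha N$ fake moves. By complementary slackness, every other path has $\hat\ell$-length at most $x$. Make each such path a shortcut of capacity $3\nu$, omitting empty paths. Their total load on $e$ is at most $6K\kappa u_e$.

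Let $Y_{aa'}$ be the probability that the lazy walk goes from $a$ to $a'$ without a fake move. The uniform distribution is stationary, so $\sum Y_{aa'}\ge N-K\alpha N/2=N-N/200$. Call a token *good* if its row and its column of $Y$ each sum to at least $0.9$. These sums can be computed in $O(KN)$ time, and at most $N/10$ tokens are not good.

Move from $F$ to a new set $E_j$ every edge at least half of whose tokens are good. What remains of $F$ has capacity at most $\nu N/5\le0.4\,u(F)$.

It remains to verify the router. Spread the demand of each edge over its good tokens, so that a token sends and receives at most $2\nu$. By Lemma 5.2, good tokens $a,a'$ satisfy
$$\sum_{a''}\min\{Y_{aa''},Y_{a''a'}\}\ge0.9+0.9-1.1=0.7.$$
Route from $a$ to $a'$ through $a''$ in proportion to this minimum, following lazy walks without fake moves on both legs. If one unit of lazy walk starts at every token, each move carries $1/2$. The first legs together are dominated by $2\nu/0.7$ times that flow, and so are the second legs. So each move carries at most $3\nu$.

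The unit paths are stored implicitly. At each node, order the arriving units and the departing units, and match them by rank. One path can then be followed in $O^*(x)$ time. A sweep in topological order, splitting and joining balanced trees as in [17], finds all endpoints, or the edge loads for any given path weights, in $O^*(x^2)$ time. ∎

*Proof of Theorem 5.1:* Put $\upsilon=\epsilon\lambda/(2KJn(1+\log_2n))$ and $\hat\ell_e=\lfloor\ell_e/\upsilon\rfloor+1$. Apply Lemma 5.3 to $V$. List the resulting strong components in topological order, and recurse on each of them.

This numbers the nodes so that every set $X$ in the recursion is an interval. The depth is at most $1+\log_2n$, so $\sum_X|X|\le n(1+\log_2n)$. Give the shortcuts of $X$ length $|X|\upsilon$, and merge those of $X$ that have the same ends. Part (a) follows.

For (b), scan each path $P$ of the given flow from its start. Suppose the current edge lies in some set $E_j$ that also contains a later edge of $P$. Then use the router of $E_j$ to reach the tail of the last such edge, and resume the scan at that edge. Otherwise keep the current edge.

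The new walk uses each router at most once and keeps at most one edge of each $E_j$. In a router, edge $e$ sends and receives at most the original load on $e$. So with high probability the new flow is feasible in $G^+$. The length of each walk has grown by at most $2KJ\upsilon\sum_X|X|\le\epsilon\lambda$.

The span of a walk is at most $n$ plus twice the span of its backward edges. A backward edge of $G$ lies in a deleted set of the smallest $X$ containing its ends, and its span is at most $|X|$. The shortcuts and the edges of the sets $E_j$ therefore contribute at most $(2K+1)J\sum_X|X|$. By property 2, the edges of the sets $Z$ contribute, in expectation, at most
$$(1+\log_2n)\,\frac{2J}{\alpha}\,\hat\ell(P),\qquad\text{where }\hat\ell(P)\le\lambda/\upsilon+n.$$
Choose $W\ge n$ to be twice the resulting bound on the expected span. The expected fraction of the flow with span above $W$ is at most $1/2$. So with probability at least $1/3$ that fraction is at most $3/4$. Allowing for the failure of a router gives (b). ∎

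## 6 Bounding the number of phases

A *phase* receives lengths $\ell$, a number $\lambda$, and remaining demands $r\le d$.

**Algorithm-2 (single phase)**

1. Construct $G^+$ by Theorem 5.1. Put $z=0$, $\tau=\epsilon^3/(20(k+3))$, and $\chi_0=\epsilon\lambda\tau/\sum_eu_e$, where the sum is over $G^+$.
2. Call the supplier of Theorem 4.5 with requests $r$, limit $(1+2\epsilon)\lambda$ and tolerance $\tau$.
3. If it delivers $|y|<\epsilon^2/15$, discard the phase. Otherwise expand the shortcuts, and return the flow and the resulting vector $z$ on $G$.

The vector $z$ is an upper bound on the load of the returned flow.

**Lemma 6.1** A phase returns $z\le O^*(1)\,u$ with $\ell\cdot z\le(1+O(\epsilon))\lambda|y|$. Suppose that some feasible flow of value $Q\ge\epsilon^2$ routes at most $r$ on simple paths of length at most $\lambda$. Then $|y|\ge Q/15$ with probability at least $1/4$.

*Proof:* No edge is bought at a price above $2\lambda$. So in $G^+$ we have $z_e\le(u_e/\epsilon)\ln(2\lambda/\chi_0)=O(\Gamma/\epsilon)u_e$, and Theorem 5.1(a) gives the first bound. The length $\ell\cdot z$ is at most the spending, and $\tau\le\epsilon|y|$ in a phase that is kept. So (S2) gives the second bound.

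The integral of the surcharge on $e$ is $(u_e/\epsilon)(\chi_e-\chi_0)$. Hence
$$\sum_eu_e\chi_e\le\epsilon\lambda\tau+2\epsilon\lambda(|y|+\tau).$$
Consider the flow given by Theorem 5.1(b). At most $|y|+k\tau$ of its value belongs to commodities with $y_i\ge r_i-\tau$. By (S1), each of its other walks now has surcharge at least $\epsilon\lambda$. That flow is feasible, so its total surcharge is at most $\sum_eu_e\chi_e$. Thus $Q/4\le3|y|+(k+3)\tau$, which gives $|y|\ge Q/15$. ∎

**Lemma 6.2** Suppose that the total length $\ell(f^*)$ is at most $2$. With high probability, $O^*(1)$ phases route at least $(1-2\epsilon)d_i$ of every commodity, with a load bound $z$ such that $z\le O^*(1)\,u$ and $\ell\cdot z\le\ell(f^*)+O(\epsilon)$.

*Proof:* Let $\lambda_j=(1+\epsilon)^j\epsilon/|d|$ for $j=0,1,\dots$, stopping at the first value that is at least $2/\epsilon$. For each $j$ in turn, run $O(\Gamma)$ phases on the remaining demands.

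Let $Q_j$ be the value of the part of $f^*$ on paths of length at most $\lambda_j$, and let $Y$ be the total delivered so far. Reduce each commodity in that part by the amount already delivered, but not below zero. This leaves a feasible flow within the remaining demands, of value at least $Q_j-Y$. By Lemma 6.1, while $Q_j-Y\ge\epsilon^2$, each phase multiplies this gap by at most $14/15$ with probability at least $1/4$. So with high probability the total $Y_j$ after stage $j$ is at least $Q_j-\epsilon^2$.

In the last stage $Q_j\ge|d|-\epsilon$. So at most $2\epsilon\le2\epsilon d_i$ of any demand remains. Summation by parts, with $Y_{-1}=0$, gives
$$\sum_j\lambda_j(Y_j-Y_{j-1})\le\lambda_0|d|+\sum_{j\ge1}(\lambda_j-\lambda_{j-1})(|d|-Q_{j-1}+\epsilon^2)\le(1+\epsilon)\ell(f^*)+4\epsilon.$$
The bounds on $z$ now follow from Lemma 6.1. ∎

It remains to remove the congestion, which we do by multiplicative weights [23, 8]. There are $m+1$ resources: edge $e$, with usage $z_e/u_e$, and the budget, with usage $c\cdot z/B$. Given a distribution $p$ on the resources, with $p_0$ the weight of the budget, set
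$$\ell_e=p_e/u_e+(p_0+\epsilon)c_e/B.$$
Then $\ell(f^*)\le1+\epsilon$. Lemma 6.2 returns a vector $z$ with $\ell\cdot z\le1+O(\epsilon)$, so its $p$-average usage is at most $1+O(\epsilon)$. The extra term $\epsilon$ ensures that $c\cdot z/B\le2/\epsilon$. Hence every usage is at most some $\kappa=O^*(1)$.

Start with unit weights. After each iteration, multiply the weight of each resource by $\exp(\epsilon\cdot\text{usage}/\kappa)$, and let $p$ be the normalized weights. The total weight grows by a factor of at most $\exp((1+O(\epsilon))\epsilon/\kappa)$ per iteration. After $I=\lceil\kappa\epsilon^{-2}\ln(m+1)\rceil$ iterations, the average usage of every resource is therefore at most
$$1+O(\epsilon)+\frac{\kappa\ln(m+1)}{\epsilon I}=1+O(\epsilon).$$

Average the $I$ flows and divide by $1+O(\epsilon)$. The result is feasible, costs at most $B$, and routes $(1-O(\epsilon))d_i$ of every commodity. We replace $\epsilon$ by a small constant multiple of itself and scale each commodity down to exactly $(1-\epsilon)d_i$.

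To sample a path of commodity $i$, choose a phase in proportion to what it delivered of that commodity. Sample a walk by Theorem 4.5, expand it, and erase its cycles. The walk in $G^+$ has expected span $O^*(n^{1+\xi})$, since sampling spends time at least proportional to the span of each edge it outputs. A shortcut of the set $X$ expands to at most $|X|$ edges, which may be more than its span. We therefore expand shortcuts with one modification: before Step 2 of Algorithm-2, we restrict each shortcut of $X$ to links that are scanned at cost $\Omega(|X|)$.

To do this, regard the span of such a shortcut as $|X|$. The proof of Theorem 5.1 already charges $|X|$ for every shortcut, so (b) is unaffected, up to a constant factor in $W$. Section 4 uses only that spans are positive integers at least $|v-w|$: an edge is assigned to links according to its span, and the edge supplier of a link is restricted to the edges so assigned. With this convention, expanding a shortcut takes $O^*(1)$ times its span. A walk sampled in Lemma 4.3 has span $O^*(b^{1+\xi})$ by the same recurrence as its sampling time. A path of Lemma 4.4 has at most $2b$ edges of span at most $b$, and there $b^2=O(n)$.

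In that last case a walk may contain $O^*(\sqrt n)$ such paths, which would give total span $O^*(n^{3/2})$. So for the variant with $k\le n^{1/8}$ we claim only the sampling time $O^*(n^{3/2})$.

In all there are $O^*(1)$ phases, and Theorems 4.5 and 5.1 give our result.

**Theorem 6.3** Fix $\xi>0$ and a constant $\omega\in(2,3]$ such that $N\times N$ matrices can be multiplied with $O(N^\omega)$ operations. Consider a directed instance with integer data and $k$ source–sink pairs, in which all demands can be met at cost at most $B$. With high probability, a feasible flow of cost at most $B$ that routes $(1-\epsilon)d_i$ of every commodity can be found in expected time
$$O^*\Big(n^2\min\big\{k^{2(\omega-2)/(\omega-1)},\ (nk)^{(\omega-2)/2},\ n^{\omega-2}\big\}\Big).$$
The flow is given by a sampler that draws a path of any commodity in expected time $O^*(n^{1+\xi})$. If $k\le n^{1/8}$, such a flow can also be found in expected time $O^*(n^{2+o(1)})$, with expected sampling time $O^*(n^{3/2})$.
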